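# CONVEXIFYING CONDITION NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maréchal and Ye showed that the condition number $\kappa=\lambda_1/\lambda_n$ is pseudoconvex on positive definite matrices and that $\lambda_1\kappa^p$ is convex. We ask when the factor $\lambda_1$ can be dropped. For real symmetric $n\times n$ matrices, $n\ge3$, we find three sharp thresholds. On the convex hull of $m\le n$ positive definite matrices, some power of $\kappa$ is strongly convex for almost every choice of the matrices; this fails for $m=n+1$. For $m\ge2n$ and almost every choice, no strictly increasing function of $\kappa$ is convex; this fails for $m=2n-1$. The largest dimension of a convex set on which some such function is convex is $\binom n2+1$. We also determine the tail of the least convexifying exponent for uniformly random polytopes with $3\le m\le n$, and bound this exponent independently of $n$ in a Gaussian resampling model with $m\le(1-\theta)n$.

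**Key words.** condition numbers, convexifiable functions, strong convexity, generic properties, random polytopes

**AMS subject classifications.** 90C26, 26B25, 15A12, 15B52

## 1. Introduction

Let $S_n$ be the space of real symmetric $n\times n$ matrices, with $n\ge3$, and let $S_n^{++}$ be the positive definite cone. For a compact convex set $\Omega\subset S_n^{++}$, consider the problem

$$(\mathscr P)\qquad \text{minimize }\ \kappa(A):=\lambda_1(A)/\lambda_n(A)\quad\text{subject to } A\in\Omega,$$

where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues. Maréchal and Ye [11] proved that $\kappa$ is pseudoconvex, and they approximated $(\mathscr P)$, as $p\to\infty$, by the convex programs

$$(\mathscr P_p)\qquad \text{minimize }\ \lambda_1(A)\,\kappa(A)^p\quad\text{subject to } A\in\Omega .$$

The factor $\lambda_1$ provides the convexity, but it also displaces the minimizer. *When is this factor needed?*

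We call $\kappa$ *convexifiable* on a convex set $\Omega\subset S_n^{++}$ if $\varphi\circ\kappa$ is convex on $\Omega$ for some strictly increasing $\varphi\colon\kappa(\Omega)\to\mathbb R$. We also put

$$p^*(\Omega):=\inf\{p\ge1\mid \kappa^p\text{ is convex on }\Omega\}\in[1,\infty].$$

On diagonal matrices, $\kappa$ is locally a quotient of two coordinates, the standard example of a function that cannot be convexified. One might therefore expect the factor to be needed nearly always. For polytopes with few vertices the opposite is true.

*Example* 1.1. The application that motivates [11] is the calibration of a covariance matrix over a polytope $\operatorname{co}\{Q_1,\dots,Q_m\}$ of estimates. A simple model takes an estimate $\hat Q=\Sigma+\sigma G_0$ and resampled copies $Q_i=\hat Q+\sigma G_i$, where the $G_i$ are independent Gaussian symmetric matrices. Suppose that $m\le(1-\theta)n$, with $\theta>0$, and $0<\sigma\le\lambda_n(\Sigma)/30$. Theorem 5.3 shows that, with probability at least $1-2e^{-n}$, the function $\kappa^p$ is convex on this polytope for a $p$ depending only on $\theta$ and $\|\Sigma\|/\sigma$.

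Earlier convexity results for condition numbers, other than [11], change either the variables or the geometry. Lu and Pong [10] reformulated $(\mathscr P)$ exactly as one convex program by rescaling the feasible matrices. Beltrán, Dedieu, Malajovich, and Shub [3] studied convexity in the condition metric. Doğan, Ergür, and Tsigaridas [6] proved geodesic convexity along orbits of preconditioners. To our knowledge, convexifiability of $\kappa$ in the original variables has not been studied.

For general functions the question goes back to Fenchel [7]; see Avriel [2], Kannai [8], and Schaible and Zang [13]. We borrow two ideas from that literature. Curved level sets allow convexification by an exponential, and nonparallel flat pieces of level sets forbid it (see also Aumann [1]). The criteria for $C^2$ functions do not apply directly, since $\kappa$ is nonsmooth, and they do not indicate on which sets of matrices either situation occurs.

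Our approach reduces both situations to one linear condition: does some matrix in the affine hull of $\Omega$ annihilate both extreme eigenvectors of a member of $\Omega$? For $\Omega=\operatorname{co}\{Q_1,\dots,Q_m\}$, this leads to the following picture, in which "almost every" refers to Lebesgue measure on $(S_n^{++})^m$.

| Number of matrices | Behavior of $\kappa$ on $\Omega$ |
|---|---|
| $2\le m\le n$ | for almost every tuple, $\kappa^p$ is strongly convex for large $p$ |
| $n<m<2n$ | each of the two other behaviors holds on a nonempty open set, and almost every tuple has one of them |
| $m\ge 2n$ | for almost every tuple, $\kappa$ is not convexifiable |

After the preliminaries of section 2, we establish the linear criterion in section 3. In section 4 we show, with no genericity assumption, that $\kappa$ is never convexifiable in dimension greater than $\binom n2+1$, and that this bound is attained. Section 5 proves the table and estimates $p^*$ for random polytopes.

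## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle A,B\rangle=\operatorname{tr}AB$. The subspace parallel to $\operatorname{aff}\Omega$ is denoted by $\mathcal V$.

### 2.1. Second order tools

DEFINITION 2.1. *An* extreme pair *of $A\in S_n^{++}$ is an orthonormal pair $(u,v)$ with $Au=\lambda_1(A)u$ and $Av=\lambda_n(A)v$. We call $A$* simple *if $\lambda_1(A)$ and $\lambda_n(A)$ are simple eigenvalues.*

Given $A$, an extreme pair $(u,v)$, and $H\in S_n$, put

$$x=\frac{u^\top Hu}{\lambda_1},\qquad y=\frac{v^\top Hv}{\lambda_n},\qquad \delta=x-y,$$

$$f=Hu-\lambda_1xu,\qquad g=Hv-\lambda_nyv,\qquad r=\frac{|f|^2+|g|^2}{\lambda_1^2}.$$

LEMMA 2.1. *Let $p\ge1$.*

(i) *As $s\to0$,*

$$\frac{\kappa(A+sH)^p}{\kappa(A)^p}\ge1+p\delta s+\frac p2\big((p-1)\delta^2-2y\delta+2r\big)s^2+O(|s|^3).$$

(ii) *If $A$ is simple, then $\kappa$ is smooth near $A$, $D\kappa(A)H=\kappa(A)\delta$, and*

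$$D^2(\kappa^p)(A)[H,H]=p\,\kappa(A)^p\big((p-1)\delta^2-2y\delta+R\big),$$

*where $0\le R\le c(A)\,r$ and $c$ is locally bounded on the simple matrices.*

*Proof.* Evaluate the Rayleigh quotient of $A+sH$ at $u+sf/\lambda_1$ and at $v-sg/\lambda_1$. Since $f\perp u$, $g\perp v$, and $0\prec A\preceq\lambda_1I$, we obtain

$$\lambda_1(A+sH)\ge\lambda_1\big(1+sx+s^2|f|^2/\lambda_1^2\big)+O(|s|^3),$$

$$\lambda_n(A+sH)\le\lambda_n\big(1+sy-s^2|g|^2/\lambda_1^2\big)+O(|s|^3).$$

Hence $\kappa(A+sH)/\kappa(A)\ge1+\delta s+(r-y\delta)s^2+O(|s|^3)$, and (i) follows.

Part (ii) follows from the perturbation formulas for a simple eigenvalue [9, Chapter II], with

$$R=\frac{2f^\top(\lambda_1I-A)^\dagger f}{\lambda_1}+\frac{2g^\top(A-\lambda_nI)^\dagger g}{\lambda_n}.\qquad∎$$

We shall use the following classical result [14, Chapter I, section 10].

PROPOSITION 2.1. *Let $\psi$ be continuous on an interval. If*

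$$\liminf_{s\to0}\frac{\psi(t+s)+\psi(t-s)-2\psi(t)}{s^2}\ge c$$

*at every interior point $t$, then $\psi(t)-ct^2/2$ is convex.*

### 2.2. Geometric and probabilistic tools

PROPOSITION 2.2 (see [4, Proposition 2.8.13]). *If $\mathcal S\subset\mathbb R^d$ is nonempty and semialgebraic, then $\dim(\operatorname{cl}\mathcal S\setminus\mathcal S)<\dim\mathcal S$. In particular, $\operatorname{cl}\mathcal S\setminus\mathcal S$ has measure zero.*

LEMMA 2.2. (i) *Let $d\ge2$ and $0<\varepsilon\le1$. There is a set of at most $4d^2(3/\varepsilon)^{2d-3}$ orthonormal pairs in $\mathbb R^d$ that approximates every orthonormal pair within $2\varepsilon$ in each vector.*

(ii) *Let $d\ge n$. A vector of $d$ independent Gaussian variables with variances at least $\sigma^2/n$ and arbitrary means has norm at most $\rho$ with probability at most $(\sqrt e\,\rho/\sigma)^d$.*

*Proof.* The unit sphere of $\mathbb R^d$ has an $\varepsilon$-net of at most $2d(3/\varepsilon)^{d-1}$ points [12, Proposition 2.1]. For each net point $u_0$, take such a net in the unit sphere of $u_0^\perp$. Given $(u,v)$ with $|u-u_0|\le\varepsilon$, the plane rotation taking $u$ to $u_0$ moves $v$ by at most $\varepsilon$, into $u_0^\perp$. This proves (i).

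For (ii), the density is at most $(n/2\pi\sigma^2)^{d/2}$, and the ball has volume at most $(2\pi e/d)^{d/2}\rho^d$. ∎

## 3. Convexity of $\kappa^p$

THEOREM 3.1. *Let $\Omega\subset S_n^{++}$ be convex.*

(i) *Let $\gamma>0$. Suppose that each $A\in\Omega$ has an extreme pair $(u,v)$ such that*

$$|Ku|^2+|Kv|^2\ge\gamma^2\lambda_1(A)^2\quad\text{for all }K\in\operatorname{aff}\Omega.\tag{1}$$

*Then $\kappa^p$ is convex on $\Omega$ for every $p\ge3+\gamma^{-2}$.*

(ii) *Suppose that $\Omega$ is compact, that $0\notin\operatorname{aff}\Omega$, and that no nonzero $K\in\operatorname{span}\Omega$ annihilates both vectors of an extreme pair of a member of $\Omega$. Then $\kappa^p$ is strongly convex on $\Omega$ for all large $p$.*

*Proof.* Let $A\in\Omega$ and $H\in\mathcal V$. We have $(H-yA)u=f+\lambda_1\delta u$ and $(H-yA)v=g$, so that

$$\rho:=\delta^2+r=\frac{|(H-yA)u|^2+|(H-yA)v|^2}{\lambda_1^2}.$$

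If $y\neq0$, then $A-H/y\in\operatorname{aff}\Omega$, and (1) gives $\rho\ge\gamma^2y^2$. This inequality is trivial if $y=0$. Therefore $2y\delta\le\rho+\gamma^{-2}\delta^2$, and for $p\ge3+\gamma^{-2}$,

$$(p-1)\delta^2-2y\delta+2r=(p-3)\delta^2-2y\delta+2\rho\ge\rho\ge0.\tag{2}$$

Lemma 2.1(i) and Proposition 2.1, applied on each segment of $\Omega$, prove (i).

In case (ii), compactness gives $c>0$ such that $|Ku|^2+|Kv|^2\ge c\lambda_1(A)^2\|K\|^2$ for all $A\in\Omega$, all extreme pairs of $A$, and all $K\in\operatorname{span}\Omega$. Since $\operatorname{aff}\Omega$ is at positive distance from $0$, (1) holds for some $\gamma$.

Let $\ell$ be a linear form equal to $1$ on $\Omega$. Then $y=-\ell(H-yA)$, so $\|H\|\le c'\|H-yA\|$ with $c'$ independent of $A$ and $H$. Thus $\rho\ge c\|H\|^2/c'^2$. Now (2), Lemma 2.1(i), and Proposition 2.1 give strong convexity. ∎

*Example* 3.1. Let $M\in S_n^{++}$ have an entrywise positive inverse, as does the discrete Dirichlet Laplacian of a connected grid. Let $D$ range over a compact convex set of positive diagonal matrices of trace one. Then a power of

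$$\kappa(D^{1/2}MD^{1/2})=\kappa(M^{1/2}DM^{1/2})$$

is strongly convex in $D$. Indeed, if $v$ is an eigenvector for the smallest eigenvalue of $M^{1/2}DM^{1/2}$, then $M^{1/2}v$ is a Perron vector of $D^{-1}M^{-1}$, up to sign, and so has no zero entry. Hence $M^{1/2}EM^{1/2}v\ne0$ for every diagonal $E\neq0$, and Theorem 3.1(ii) applies.

COROLLARY 3.1. *Under the assumptions of Theorem 3.1(ii), $(\mathscr P)$ has a unique solution $\bar A$. Any solutions $\bar A_p$ of $(\mathscr P_p)$ satisfy $\|\bar A_p-\bar A\|=O(p^{-1})$ and $\kappa(\bar A_p)-\kappa(\bar A)=O(p^{-2})$.*

*Proof.* A fixed power of $\kappa$ is strongly convex and $\kappa$ is bounded on $\Omega$. Hence $\bar A$ is unique and $\log\kappa$ grows at least quadratically away from it. By the optimality of $\bar A_p$, there are $c,c'>0$ such that

$$cp\|\bar A_p-\bar A\|^2\le p\log\frac{\kappa(\bar A_p)}{\kappa(\bar A)}\le\log\frac{\lambda_1(\bar A)}{\lambda_1(\bar A_p)}\le c'\|\bar A_p-\bar A\|.$$

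Both estimates follow. ∎

The next result is a partial converse to Theorem 3.1.

THEOREM 3.2. *Let $\Omega\subset S_n^{++}$ be convex, and let $A\in\operatorname{ri}\Omega$ be simple, with extreme pair $(u,v)$. Suppose that $D\kappa(A)$ does not vanish on $\mathcal V$ and that $Ku=Kv=0$ for some $K\in\operatorname{aff}\Omega$. Then $\kappa$ is not convexifiable on $\Omega$.*

*Proof.* For $s$ near $1$, the matrix $A_s=sA+(1-s)K$ lies in $\operatorname{ri}\Omega$ and is simple. Its extreme pair is $(u,v)$, with eigenvalues $s\lambda_1(A)$ and $s\lambda_n(A)$. Choose $H\in\mathcal V$ with $D\kappa(A)H=1$. Then $\kappa(A_s)=\kappa(A)$ and $D\kappa(A_s)H=1/s$.

Suppose that $F=\varphi\circ\kappa$ is convex on $\Omega$, with $\varphi$ strictly increasing. The directional derivative $d=F'(A;H)$ is finite. It is positive because $F(A-\tau H)<F(A)$ for small $\tau>0$. Since $\tau\mapsto\kappa(A+\tau H)$ is a local diffeomorphism, $\varphi$ has right derivative $d$ at $\kappa(A)$. Consequently, $F'(A_s;H)=d/s$.

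On the other hand, $F$ is constant on the open segment formed by the $A_s$. A subgradient at one point of this segment is orthogonal to the segment, and is therefore a subgradient at all of its points. So $F'(A_s;H)$ does not depend on $s$, a contradiction. ∎

## 4. Sets of large dimension

THEOREM 4.1. *The largest dimension of a convex set $\Omega\subset S_n^{++}$ on which $\kappa$ is convexifiable is $\binom n2+1$. It is attained by a compact set with $p^*(\Omega)\le19$.*

*Proof.* The affine space

$$\mathcal A=\{K\in S_n\mid K_{11}=2,\ K_{1j}=0\text{ for }j\ge3\}$$

has dimension $\binom n2+1$. It contains $2I+e_1e_2^\top+e_2e_1^\top$, whose extreme pair spans the plane $E=\operatorname{span}(e_1,e_2)$. Let $\Omega$ be a small closed ball of $\mathcal A$ around this matrix.

For $K\in\mathcal A$ we have $Ke_1\in E$ and $|Ke_1|\ge2$. For $A\in\Omega$, the plane $\operatorname{span}(u,v)$ is close to $E$, and so

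$$|Ku|^2+|Kv|^2\ge(u^\top Ke_1)^2+(v^\top Ke_1)^2\ge1\ge\lambda_1(A)^2/16.$$

Theorem 3.1(i) gives $p^*(\Omega)\le19$.

Now suppose that $\kappa$ is convexifiable on a convex set $\Omega$ with $\dim\Omega\ge\binom n2+2$, that is, with $\dim\mathcal V^\perp\le n-2$.

*Step 1. There is a nonempty relatively open set $U\subset\operatorname{ri}\Omega$ of simple matrices at which $D\kappa$ does not vanish on $\mathcal V$.*

For every orthonormal pair $(w,w')$ there is $H\in\mathcal V$ with $Hw=0\ne Hw'$. Indeed, within $\{H\mid Hw=0\}$, the condition $Hw'=0$ has codimension $n-1$, whereas the condition $H\in\mathcal V$ has codimension at most $n-2$. We also use the following elementary fact:

$$\text{if } B\pm sH\succeq0 \text{ for some } s>0 \text{ and } Bw'=0,\text{ then } Hw'=0.\tag{3}$$

Choose $A$ minimizing the multiplicity of $\lambda_1$ over a given nonempty relatively open subset of $\operatorname{ri}\Omega$. The multiplicity is then constant near $A$. If it exceeds one, take orthonormal $w,w'$ in the eigenspace, and take $H$ as above. The number $\lambda_1(A)$ remains an eigenvalue of $A+sH$. By constancy of the multiplicity, it remains the largest one for small $|s|$. This contradicts (3) with $B=\lambda_1(A)I-A$. The same argument applies to $\lambda_n$, so the simple matrices are dense in $\operatorname{ri}\Omega$.

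At a simple $A\in\operatorname{ri}\Omega$, take $H\in\mathcal V$ with $Hu=0\neq Hv$. Then $\lambda_1(A+sH)$ is constant near $s=0$, while by (3) $\lambda_n(A+sH)$ is not. Thus $\kappa$ is not locally constant on $\Omega$ near $A$, and $U$ exists.

*Step 2. A family of separating forms.*

For $A\in U$, let $W(A)=\operatorname{span}(u,v)$. By Theorem 3.2,

$$A\notin\mathcal V+\{K\mid Ku=Kv=0\}.$$

Hence there is $C\in\mathcal V^\perp$, with $\langle C,A\rangle=1$, whose quadratic form vanishes on $W(A)^\perp$. Shrink $U$ so that the space of all $C\in\mathcal V^\perp$ with this vanishing property has constant dimension. This space then varies smoothly with $A$, and after shrinking $U$ again we may choose $C=C(A)$ smoothly.

Fix $A_0\in U$; we specify the choice in Step 3. Work in an orthonormal basis in which $A_0=\operatorname{diag}(\Lambda,D)$ and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_n)$. Subscripts will denote the corresponding blocks. Near $A_0$, the plane $W(A)$ is the range of $\binom{I}{Z(A)}$, where $Z(A)\in\mathbb R^{(n-2)\times2}$ is smooth and $Z(A_0)=0$. The vanishing property reads

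$$C_{22}=C_{21}Z^\top+ZC_{21}^\top-ZC_{11}Z^\top.\tag{4}$$

Define

$$\mathcal Z=DZ(A_0)\mathcal V,\qquad \mathcal T=\{C_{22}\mid C\in\mathcal V^\perp\},\qquad \mathcal N=\{C\in\mathcal V^\perp\mid C_{11}=0,\ C_{22}=0\}.$$

Differentiating the invariance of $W(A)$ under $A$ shows that $Y=DZ(A_0)H$ solves $Y\Lambda-DY=H_{21}$. The operator on the left is invertible, because $\Lambda$ and $D$ have disjoint spectra. Therefore $\mathcal Z$ has the same codimension as $\{H_{21}\mid H\in\mathcal V\}$, namely $c:=\dim\mathcal N$.

The kernel of $C\mapsto C_{22}$ on $\mathcal V^\perp$ contains $\mathcal N$. It also contains $C(A_0)$, which is not in $\mathcal N$ because $\langle C(A_0),A_0\rangle=1$. Hence

$$n-2\ge\dim\mathcal V^\perp\ge1+c+\dim\mathcal T.\tag{5}$$

*Step 3. For a suitable $A_0$, there is $X\ne0$ such that $XY^\top+YX^\top\in\mathcal T$ for all $Y\in\mathcal Z$.*

If some $A_0\in U$ has $X:=C_{21}(A_0)\ne0$, choose that point and differentiate (4).

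Otherwise, $C(A)$ annihilates $W(A)^\perp$ for every $A\in U$. Take any $A_0$. Then $C_{22}=ZC_{11}Z^\top$ near $A_0$, and $S:=C_{11}(A_0)\neq0$. Evaluating at $A_0+sH$, dividing by $s^2$, and letting $s\to0$ gives $YSY^\top\in\mathcal T$ for all $Y\in\mathcal Z$. The space $\{Y\mid YS=0\}$ has codimension at least $n-2$, which exceeds $c$ by (5). So $X:=Y_0S\ne0$ for some $Y_0\in\mathcal Z$, and polarization proves the claim.

Finally, the map $Y\mapsto XY^\top+YX^\top$ on $\mathbb R^{(n-2)\times 2}$ has rank at least $n-2$. Indeed, if column $j$ of $X$ is nonzero, the map is injective on the matrices supported in column $j$. Its restriction to $\mathcal Z$ therefore has rank at least $n-2-c$. Thus $\dim\mathcal T\ge n-2-c$, which contradicts (5). ∎

## 5. Polytopes

For $Q=(Q_1,\dots,Q_m)\in(S_n^{++})^m$ and $k\in\mathbb R^m$, write $Q(k)=\sum_ik_iQ_i$. Let $\Delta$ be the simplex of probability vectors, and let $\Omega_Q=Q(\Delta)$.

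### 5.1. Exact degeneracy

DEFINITION 5.1. *The tuple $Q$ is* degenerate *if there are $t\in\Delta$, an extreme pair $(u,v)$ of $Q(t)$, and $k\neq0$ such that $Q(k)u=Q(k)v=0$. It is* obstructed *if, in addition, these can be chosen so that all $t_i>0$, $\sum_i k_i=1$, $Q(t)$ is simple, and $D\kappa(Q(t))Q_i\ne0$ for some $i$.*

Denote the two sets of tuples by $\mathcal D_m\supset\mathcal O_m$. Both are semialgebraic by the Tarski–Seidenberg theorem. By compactness, $\mathcal D_m$ is closed in $(S_n^{++})^m$. The vectors $t$ and $k$ are always linearly independent, since $Q(t)$ is invertible.

If $Q\notin\mathcal D_m$, the $Q_i$ are linearly independent, and Theorem 3.1(ii) applies to $\Omega_Q$. If $Q\in\mathcal O_m$, then Theorem 3.2 applies, because $D\kappa(A)A=0$ and hence $D\kappa(A)(Q_i-A)\neq0$ at $A=Q(t)$.

LEMMA 5.1. *For $m\ge3$, the set $\mathcal D_m\setminus\mathcal O_m$ has measure zero.*

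*Proof.* By Proposition 2.2, it suffices to show that $\mathcal D_m\subset\operatorname{cl}\mathcal O_m$. Let $Q\in\mathcal D_m$, with $t,k,u,v$ as above, and extend $t,k$ to a basis $t,k,h_3,\dots,h_m$ of $\mathbb R^m$. Choose $t'\in\Delta$ near $t$ with positive entries, and $k'$ near $k$ with nonzero sum. Define a tuple $Q'$ by

$$Q'(t')=Q(t)+\varepsilon(uu^\top-vv^\top),\qquad Q'(k')=Q(k),\qquad Q'(h_3)=Q(h_3)+\varepsilon'uu^\top,$$

and $Q'(h_j)=Q(h_j)$ for $j>3$.

For small $\varepsilon>0$, the matrix $Q'(t')$ is simple with extreme pair $(u,v)$. Moreover, $D\kappa(Q'(t'))Q'(h_3)\ne0$ for all but one value of $\varepsilon'$. After rescaling $k'$, we see that $Q'\in\mathcal O_m$, and $Q'$ can be taken arbitrarily close to $Q$. ∎

LEMMA 5.2. *Let $3\le m\le n+1$. Every neighborhood of $(I,\dots,I)$ contains a nonempty smooth submanifold $\mathcal M\subset\mathcal O_m$ of codimension $2(n+1-m)$. On $\mathcal M$, the vectors $t$ and $k$ can be chosen continuously, and there is a fixed $h\in\mathbb R^m$ with $\sum_i h_i=0$ and $D\kappa(Q(t))Q(h)>0$.*

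*Proof.* We use blocks of sizes $2$ and $n-2$. For small $\omega>0$, put

$$\Lambda=\operatorname{diag}(1+\omega,1-\omega),\qquad A=\operatorname{diag}(\Lambda,I),\qquad K=\operatorname{diag}(0,I).$$

Extend each $\xi\in\mathbb R^{m-2}$ by zeros to $\mathbb R^{n-1}$, and define $H(\xi)\in S_n$ by

$$H_{11}(\xi)=\begin{pmatrix}\xi_1&\xi_{n-1}\\ \xi_{n-1}&0\end{pmatrix},\qquad H_{21}(\xi)=\begin{pmatrix}\xi_1&\xi_2\\ \vdots&\vdots\\ \xi_{n-2}&\xi_{n-1}\end{pmatrix},\qquad H_{22}(\xi)=0.$$

Let $t^0$ be the barycenter of $\Delta$. Let $k^0-t^0,h^1,\dots,h^{m-2}$ be a large multiple of a fixed basis of $\{h\mid\sum_i h_i=0\}$, and put $h(\xi)=\sum_j\xi_jh^j$. Define $Q^0$ by

$$Q^0(t^0)=A,\qquad Q^0(k^0)=K,\qquad Q^0(h(\xi))=H(\xi).$$

Each $Q_i^0$ is close to $A$, and hence to $I$.

Let $z=(\xi,\eta,\eta_0,Z)$ range over $\mathbb R^{m-2}\times\mathbb R^{m-2}\times\mathbb R\times\mathbb R^{(n-2)\times2}$, a space of dimension $2m+2n-7$. Put

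$$t=t^0+h(\xi),\qquad k=k^0+h(\eta)+\eta_0t^0,\qquad J=\binom IZ,\qquad J_\perp=\binom{-Z^\top}{I},$$

$$\Phi(Q,z)=\big(J^\top Q(k)J,\ \ J_\perp^\top Q(k)J,\ \ J_\perp^\top Q(t)J\big).$$

The target space of $\Phi$ has dimension $3+4(n-2)=4n-5$. The equation $\Phi=0$ says that the range of $J$ is annihilated by $Q(k)$ and invariant under $Q(t)$.

We have $\Phi(Q^0,0)=0$. At this point $D_Q\Phi$ is onto, since $Q(k^0)$ and $Q(t^0)$ vary independently. Also,

$$D_z\Phi\cdot z=\big(H_{11}(\eta)+\eta_0\Lambda,\ \ H_{21}(\eta)+Z,\ \ H_{21}(\xi)+Z(I-\Lambda)\big).$$

Suppose that this vanishes. The first component gives $\eta_0=\eta_1=\eta_{n-1}=0$. The other two give

$$\xi_j=-\omega\eta_j\quad(1\le j\le n-2),\qquad \xi_j=\omega\eta_j\quad(2\le j\le n-1).$$

Hence $\eta=\xi=0$ and $Z=0$, so $D_z\Phi$ is injective.

It follows that $\Phi^{-1}(0)$ is a manifold near $(Q^0,0)$ and that its projection onto $Q$ is an immersion there. A small piece projects diffeomorphically onto a submanifold $\mathcal M$ of codimension

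$$(4n-5)-(2m+2n-7)=2(n+1-m).$$

On $\mathcal M$, the matrix $Q(t)$ is close to $A$ and $Z$ is small. So $Q(t)$ is simple, and the range of $J$ is spanned by its extreme pair. Rescale $k$ to have sum one. Since $D\kappa(A)Q^0(h^1)>0$, we may take $h=h^1$ after shrinking $\mathcal M$. ∎

THEOREM 5.1. *Let $m\ge2$. For almost every $Q\in(S_n^{++})^m$, one of the following holds:*

(a) *$\kappa^p$ is strongly convex on $\Omega_Q$ for all large $p$;*

(b) *$\kappa$ is not convexifiable on $\Omega_Q$.*

*If $m\le n$, then* (a) *holds almost everywhere. If $n<m<2n$, then each of* (a) *and* (b) *holds on a nonempty open set. If $m\ge2n$, then* (b) *holds almost everywhere.*

*Proof.* For $m\ge3$, the alternative follows from Lemma 5.1. The case $m=2$ is covered by the next paragraph.

Let $m\le n$ and $Q\in\mathcal D_m$. Normalize $k$ and complete it to an orthonormal basis $(k,l)$ of $\operatorname{span}(k,t)$. Then

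$$Q(k)u=Q(k)v=0,\qquad Q(l)u\in\mathbb Ru,\qquad Q(l)v\in\mathbb Rv.$$

For fixed orthonormal pairs $(k,l)$ and $(u,v)$, these are $(2n-1)+(2n-3)$ independent linear conditions on $Q$. The pairs range over a manifold of dimension $(2m-3)+(2n-3)$. Thus $\mathcal D_m$ lies in a smooth image of a manifold of dimension $m\dim S_n-2(n+1-m)$. It therefore has measure zero.

For any orthonormal pair $(u,v)$, the map $K\mapsto(Ku,Kv)$ has rank $2n-1$ on $S_n$. If $m\ge2n$, every tuple is consequently degenerate, and almost every tuple is obstructed by Lemma 5.1.

If $m<2n$, take a simple matrix $A$ with extreme pair $(u,v)$. Choose independent matrices $A,H_2,\dots,H_m$ on whose span this map is injective. Injectivity persists for nearby pairs, so $(A,A+\varepsilon H_2,\dots,A+\varepsilon H_m)$ is nondegenerate for small $\varepsilon>0$. Since $\mathcal D_m$ is closed, (a) holds on a nonempty open set.

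Finally, Lemma 5.2 shows that (b) holds on a nonempty open set when $m=n+1$. Property (b) is preserved when vertices are added. ∎

### 5.2. Near degeneracy

We now estimate $p^*(\Omega_Q)$ for $m\le n$. Let $G_0,\dots,G_m$ be independent matrices from the Gaussian orthogonal ensemble, with variance $1/n$ off the diagonal and $2/n$ on it. For fixed $\Sigma_i\in S_n$ and $\sigma>0$, consider

$$Q_i=\Sigma_i+\sigma(G_0+G_i),\qquad i=1,\dots,m.\tag{6}$$

Give $\mathbb R^m$ the Euclidean norm $|k|_*=\big(|k|^2+(\sum_i k_i)^2\big)^{1/2}$, and put $G(k)=\sum_ik_i(G_0+G_i)$. If $k$ and $l$ are orthonormal for this norm, then $G(k)$ and $G(l)$ are independent copies of $G_0$.

Let $\mathcal E(a,b)$ be the set of tuples such that $Q_i\succeq aI$ for all $i$ and $\|Q(k)\|\le b|k|_*$ for all $k$. From now on, $C$ denotes an absolute constant that may change from line to line. The next proof follows the usual scheme of nets and small ball estimates, as in [12].

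LEMMA 5.3. *Let $2\le m\le n$, let $a,\sigma\in(0,b]$, and let $T\ge4$. In the model* (6),

$$\mathbb P\big\{Q\in\mathcal E(a,b),\ p^*(\Omega_Q)>T\big\}\le\Big(\frac{Cb}{\sigma}\Big)^{4n}\Big(\frac{b^2}{a^2T}\Big)^{n+1-m}.$$

*Proof.* Put $\gamma=(T-3)^{-1/2}$ and $\varepsilon=4\gamma b/a$, so that $\varepsilon^2\le64b^2/(a^2T)$. We may assume that $\varepsilon\le1$, since otherwise the bound exceeds one for large $C$.

Suppose that the event occurs. By Theorem 3.1(i), there are $t\in\Delta$, an extreme pair $(u,v)$ of $Q(t)$, and $k'$ with $\sum_i k_i'=1$ such that

$$|Q(k')u|,\ |Q(k')v|\le\gamma\lambda_1(Q(t))\le\sqrt2\,\gamma b.$$

Here we used $|t|_*\le\sqrt2$. Since $|k'|_*\ge1$, the same bounds hold for $k=k'/|k'|_*$.

Write $t=\mu k+\nu l$, where $(k,l)$ is orthonormal for $|\cdot|_*$, $|\mu|\le\sqrt2$, and $\nu\ge0$. Then

$$a\le|Q(t)u|\le2\gamma b+\nu b\le a/2+\nu b,$$

so $\nu\ge a/(2b)$. Since $Q(l)=(Q(t)-\mu Q(k))/\nu$, the four quantities

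$$|Q(k)u|,\qquad|Q(k)v|,\qquad\operatorname{dist}(Q(l)u,\mathbb Ru),\qquad\operatorname{dist}(Q(l)v,\mathbb Rv)\tag{7}$$

are all at most $\varepsilon b$.

On $\mathcal E(a,b)$, these quantities are $Cb$-Lipschitz functions of the unit vectors $k,l,u,v$. By Lemma 2.2(i), they are all at most $C\varepsilon b$ at some point of a deterministic set of at most $C^n\varepsilon^{-(2m+2n-6)}$ quadruples, each consisting of two orthonormal pairs.

Fix one such quadruple, and use an orthonormal basis of $\mathbb R^n$ beginning with $u,v$. The quantities (7) control the $2n-1$ distinct entries in the first two columns of $Q(k)$, and the $2n-3$ distinct off-diagonal entries in the first two columns of $Q(l)$. These $4n-4$ entries are independent Gaussian variables with variances at least $\sigma^2/n$. By Lemma 2.2(ii), the probability for this quadruple is at most $(C\varepsilon b/\sigma)^{4n-4}$.

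Summing over the quadruples gives $(Cb/\sigma)^{4n}\varepsilon^{2(n+1-m)}$, which proves the lemma. ∎

The exponent $n+1-m$ is exact. As in Demmel's analysis of numerical problems [5], the tail is governed by the codimension of the degenerate instances.

THEOREM 5.2. *Let $3\le m\le n$ and $0<\alpha<\beta$. Let $Q_1,\dots,Q_m$ be independent and uniform on $\{A\mid\alpha I\preceq A\preceq\beta I\}$. There are $c_1,c_2>0$, depending on $n,m,\alpha,\beta$, such that for all large $T$,*

$$c_1T^{-(n+1-m)}\le\mathbb P\{p^*(\Omega_Q)>T\}\le c_2T^{-(n+1-m)}.$$

*Proof.* The law of $Q$ is supported on a compact set $\mathcal B\subset\mathcal E(\alpha,\sqrt m\beta)$. On $\mathcal B$, its density is bounded by a multiple of the density of (6) with $\Sigma_i=0$ and $\sigma=\alpha$. Lemma 5.3 gives the upper bound.

For the lower bound, multiply the manifold of Lemma 5.2 by $(\alpha+\beta)/2$, so that it lies in the interior of $\mathcal B$. Fix a compact piece $\mathcal M_0$ of it with nonempty relative interior. The constants below are uniform over $\mathcal M_0$.

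Let $Q$ be within a small distance $\varepsilon$ of some $Q'\in\mathcal M_0$, and let $t,k,h$ be the vectors attached to $Q'$. Apply Lemma 2.1(ii) with

$$A=Q(t)\in\operatorname{ri}\Omega_Q,\qquad H=Q(t-k)+\tau Q(h)\in\mathcal V.$$

When $Q=Q'$ and $\tau=0$, we have $Hu=\lambda_1u$ and $Hv=\lambda_nv$, so $\delta=0$, $y=1$, and $f=g=0$. In general, since simple eigenvectors depend smoothly on the matrix,

$$\delta=\delta_0+\tau\delta_1,\qquad y=1+O(\varepsilon+|\tau|),\qquad R=O\big((\varepsilon+|\tau|)^2\big),$$

where $\delta_0=O(\varepsilon)$ and $\delta_1$ is bounded below by a positive constant.

Every value $\delta\in[0,\varepsilon]$ is therefore attained with $\tau=O(\varepsilon)$. For these values, $y\ge3/4$ and $R\le c_3\varepsilon^2$, with $c_3>0$ independent of $\delta$. Choose $\delta=2c_3\varepsilon^2$. If $\kappa^p$ is convex on $\Omega_Q$, then

$$(p-1)\delta^2\ge2y\delta-R\ge\delta .$$

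Hence $p^*(\Omega_Q)\ge1+(2c_3\varepsilon^2)^{-1}$.

The $\varepsilon$-neighborhood of $\mathcal M_0$ has volume at least a constant times $\varepsilon^{2(n+1-m)}$. Taking $\varepsilon=(2c_3T)^{-1/2}$ completes the proof. ∎

THEOREM 5.3. *Let $0<\theta<1$ and $2\le m\le(1-\theta)n$. In the model* (6), *suppose that $0<\alpha\le\beta$ and*

$$\Sigma_i\succeq\alpha I\ \text{ for all }i,\qquad\Big\|\sum_ik_i\Sigma_i\Big\|\le\beta|k|_*\ \text{ for all }k,\qquad\sigma\le\alpha/30.$$

*With probability at least $1-2e^{-n}$, all the $Q_i$ are positive definite and*

$$p^*(\Omega_Q)\le(\beta/\alpha)^2\,(C\beta/\sigma)^{4/\theta}.$$

*Proof.* Take $\frac18$-nets of the unit spheres of $(\mathbb R^m,|\cdot|_*)$ and $\mathbb R^n$. They can be chosen to give at most $17^{2n}$ pairs $(k,w)$. Each $w^\top G(k)w$ is centered Gaussian with variance $2/n$. All of these variables therefore have modulus at most $6$, except with probability at most $2\cdot17^{2n}e^{-9n}\le e^{-n}$.

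On this event,

$$\max_{|k|_*=1}\|G(k)\|\le\frac{6}{1-3/8}<10,$$

and so $Q\in\mathcal E(\alpha/2,2\beta)$.

Let $C_0\ge1$ be the constant in Lemma 5.3, and apply that lemma with

$$T=16(\beta/\alpha)^2(2eC_0\beta/\sigma)^{4/\theta}.$$

Since $n+1-m\ge\theta n$, the resulting probability is at most $e^{-4n}$. ∎

If all the $\Sigma_i$ equal $\Sigma$, one may take $\alpha=\lambda_n(\Sigma)$ and $\beta=\|\Sigma\|$. This gives the dimension-free bound announced in Example 1.1. For arbitrary positive definite centers one may take $\beta=\sqrt m\max_i\|\Sigma_i\|$. The bound is then polynomial in $m$ when $\theta$ and the other parameters are fixed.

## 6. Conclusion

For $n\ge3$, the factor $\lambda_1$ in $\lambda_1\kappa^p$ can be dropped, for large $p$, on almost every polytope with at most $n$ vertices. On such polytopes, $(\mathscr P)$ is exactly equivalent to a strongly convex program in the original variables. No increasing transformation can replace the factor on the convex hull of almost any $2n$ or more matrices, or on any convex set of dimension greater than $\binom n2+1$. All three thresholds are sharp.

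These results concern the geometry of $\kappa$, and we do not claim a faster algorithm than that of [10]. We have not classified the exceptional sets to which neither Theorem 3.1 nor Theorem 3.2 applies. It also remains open which alternative of Theorem 5.1 prevails in the model (6) when $n\to\infty$ and $m/n$ tends to a limit between $1$ and $2$.
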